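\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\aH}{\widehat{\mathcal{H}}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}

\begin{document}

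\title{A Polynomial-Time Approximation Scheme for the Von Neumann Entropy of Matrix Product and Tree Tensor Density Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density matrix of $N$ quantum particles with $d$ levels each has $d^N$ rows. It is commonly stored as a matrix product operator, or more generally a tree tensor network, of small bond dimension $D$. We present a deterministic classical algorithm that approximates the \textit{von Neumann entropy} of every density matrix given in this form to relative error $\epsilon$, in time polynomial in the input size and in $D^{1/\epsilon}$. For fixed $d$, $D$ and $\epsilon$ it uses $N^{1+o(1)}$ arithmetic operations. Nothing is assumed about the rank, the condition number, the decay of correlations, or the size of the entropy. In particular, the entanglement entropy of a matrix product state across an arbitrary partition of its sites has a polynomial-time approximation scheme. We also prove two limits, both at constant bond dimension. The running time cannot be polynomial in $1/\epsilon$ unless $\mathsf{DQC1}\subseteq\mathsf{BPP}$, and, without a bound on the condition number, the \textit{cross entropy} is $\mathsf{PSPACE}$-hard to approximate within any constant factor.
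\end{abstract}

\section{Introduction}

The von Neumann entropy measures how far a quantum state can be compressed and, applied to a part of a pure state, how entangled that part is with the rest. A \textit{density matrix} is a Hermitian positive semidefinite matrix $\bR\in\mathbb{C}^{n\times n}$ of trace one. If its eigenvalues are $p_1\ge\dots\ge p_n$, its entropy is
\begin{equation}\label{eqn:H}
\HH(\bR)=-\tr(\bR\ln\bR)=-\sum_{i=1}^n p_i\ln p_i .
\end{equation}
Kontopoulou, Dexter, Szpankowski, Grama and Drineas~\cite{KDSGD} gave three randomized algorithms that approximate $\HH(\bR)$ without diagonalizing $\bR$. Two need a bound on $p_1/p_n$ and the third needs low rank. They asked whether relative error is possible without such assumptions, and whether the cross entropy $-\tr(\mat S\ln\bR)$ can be estimated too.

We study both questions for the largest density matrices in use, those of many-body systems. Here $n=d^N$, and not even one vector of length $n$ can be stored. Such matrices are held as tensor networks, most often as matrix product operators. In this format $\tr(\bR^2)$ is easy to compute, but eqn.~(\ref{eqn:H}) is not, and the lack of an efficient method has motivated the use of R\'enyi entropies as substitutes~\cite{Scalet}. We show that the von Neumann entropy itself can be approximated to any fixed relative error in time polynomial in the size of the network, whatever the spectrum of $\bR$.

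\subsection{Background}\label{sxn:format}

Let $\bR$ act on $(\mathbb{C}^d)^{\otimes N}$, $N\geq 2$. The tensor factors are called \textit{sites}. A \textit{tree format} for $\bR$~\cite{HK} is a rooted binary tree whose leaves are the sites. Each node $v$ has a list of matrices $\bL_{v,a}$ acting on the sites below $v$. At a leaf, the list consists of the $d^2$ matrix units. At an internal node $v$ with children $v'$ and $v''$, the list has at most $D$ members and is defined by a given tensor $T_v$:
\begin{equation}\label{eqn:tree}
\bL_{v,a}=\sum_{a',a''}T_v(a,a',a'')\,\bL_{v',a'}\otimes\bL_{v'',a''}.
\end{equation}
The list at the root has the single member $\bR$. We call $D$ the \textit{bond dimension} and take $D\ge2$. A \textit{matrix product operator} (MPO), or tensor train~\cite{VGC,Oseledets},
$$\bR=\sum_{a_1,\dots,a_{N-1}=1}^{D}\bA_1^{a_1}\otimes\bA_2^{a_1a_2}\otimes\dots\otimes\bA_N^{a_{N-1}},$$
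is the case in which the sites are attached one at a time.

The input consists of the tree and the tensors $T_v$. That $\bR$ is a density matrix is a promise, since testing positivity is NP-hard~\cite{KGE}. We do not require a purification of small bond dimension, which need not exist~\cite{DSPC}.

For each internal node $v$, expanding eqn.~(\ref{eqn:tree}) from the root gives
\begin{equation}\label{eqn:cut}
\bR=\sum_a\bL_{v,a}\otimes\bM_{v,a},
\end{equation}
where $\bM_{v,a}$ acts on the sites not below $v$. We will need the weights $w_{v,a}=\tr\bM_{v,a}$. An upward pass computes all traces $\tr\bL_{v,a}$. A downward pass, starting from weight one at the root, then computes $w_{v',a'}=\sum_{a,a''}w_{v,a}T_v(a,a',a'')\tr\bL_{v'',a''}$, and likewise for $v''$.

For a matrix $\brho$ on $X\otimes Y$, its partial traces on $X$ and $Y$ are $\brho_X=\tr_Y\brho$ and $\brho_Y=\tr_X\brho$. A matrix $\bP$ on $X$ is identified with $\bP\otimes\bI$. We use eqn.~(\ref{eqn:H}) for positive semidefinite matrices of any trace, so $\HH$ is additive over direct sums. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. When we count arithmetic operations, a $k\times k$ eigendecomposition costs $\OO(k^3)$. Bit operations are counted in Section~\ref{sxn:bits}.

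\subsection{Entropy inequalities}

Let $\DD(\bA\|\bB)=\tr(\bA\ln\bA-\bA\ln\bB)$ be the relative entropy and let $h$ be the binary entropy function. We use the following known facts.

\begin{lemma}\label{lem:facts}
Let $\brho$ be a density matrix.
\begin{enumerate}
\item[(a)] $\HH(\brho)\ge-\ln\|\brho\|_2\ge1-\|\brho\|_2$, and $\HH(\brho)\ge1-\tr(\brho^2)$.
\item[(b)] $\DD(\bA_1+\bA_2\|\bB_1+\bB_2)\le\DD(\bA_1\|\bB_1)+\DD(\bA_2\|\bB_2)$ for positive semidefinite $\bA_i,\bB_i$.
\item[(c)] If $\bP$ is an orthogonal projector and $\brho'=\bP\brho\bP+(\bI-\bP)\brho(\bI-\bP)$, then
$$0\le\HH(\brho')-\HH(\brho)=\DD(\brho\|\brho')\le h(\tr(\bP\brho)).$$
\item[(d)] $\DD(\brho\|\bsig)\le\ln\|\bsig^{-1/4}\brho\,\bsig^{-1/4}\|_F^2$ for every positive definite density matrix $\bsig$.
\end{enumerate}
\end{lemma}
Part (a) follows from $-\ln x\ge1-x$, and (b) is joint convexity combined with homogeneity~\cite{Watrous}. The upper bound in (c) follows by recording the outcome of $\bP$ coherently in a qubit and applying the Araki--Lieb inequality. Part (d) says that the relative entropy is at most the sandwiched R\'enyi divergence of order two~\cite{MDSFT}.

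\subsection{Our contributions}

Our main result (Theorems~\ref{thm:main} and~\ref{thm:bits}) is a deterministic approximation scheme for $\HH(\bR)$ that applies to every density matrix in tree format. For each fixed $\epsilon$ its running time is polynomial in $N$, $d$ and $D$ jointly. The error is relative whether the entropy is exponentially small or of order $N$. The algorithm also returns an interval containing $\HH(\bR)$, which remains valid if it is run with smaller parameters than the analysis asks for.

The algorithm sweeps once from the leaves to the root. At each node it keeps a subspace of small dimension, collapses the orthogonal complement to one new basis vector, and adds the entropy of the collapsed part to a running total. This overcounts for two reasons: the collapsed part is correlated with the other sites, and it is coherent with the part that was kept. The first error is at most $\ln D$ per unit of collapsed probability. We control the second by growing the kept subspace as a block Krylov space of the matrices $\bL_{v,a}$. Either the probability outside this space soon stops falling quickly, and then both errors are small compared with the entropy collected, or it keeps falling, and then it becomes negligible compared with the entropy that remains.

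Section~\ref{sxn:ext} applies the result to arbitrary subsystems of matrix product states, networks of bounded degree and treewidth, noisy one-dimensional circuits, and hidden Markov chains. Section~\ref{sxn:hard} gives two complementary lower bounds: one on the dependence on $\epsilon$, conditional on $\mathsf{DQC1}\not\subseteq\mathsf{BPP}$, and one for the cross entropy of ill-conditioned matrices.

Our results concern structured inputs. They give no speedup for an unstructured $n\times n$ matrix, whose bond dimension can be polynomial in $n$. The paper is theoretical and reports no experiments.

\subsection{Prior work}

For explicitly stored matrices, entropy estimators based on polynomial approximation, random projection and linear system solvers appear in~\cite{Wihler,KDSGD,MNSUW}; see~\cite{DS} for recent progress on related spectral sums. All of them work with vectors of length $n$.

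For MPOs, August, Ba\~nuls and Huckle~\cite{ABH} run a Lanczos iteration with truncated bond dimensions. It performs well numerically, but the accumulated truncation error is not bounded. Cama\~no, Epperly, Meyer and Tropp~\cite{CEMT} estimate the entropy from a Nystr\"om approximation with random tensor network test vectors, which suits matrices close to low rank. Kim~\cite{Kim} gives a rigorous algorithm for states with an approximate Markov property. Rolandi and Wilming~\cite{RW} prove lower bounds on R\'enyi entropies of disconnected subsystems of translation-invariant matrix product states. We know of no earlier polynomial-time relative error guarantee for general MPOs, even at constant bond dimension.

Several ingredients are borrowed. Choosing a subspace from a reduced density matrix is the basic step of White's density matrix renormalization group~\cite{White}. Cutting a source only after enough information has accumulated is the idea of Tunstall coding~\cite{Tunstall}. Lemma~\ref{lem:mi} is an area law of the kind proved in~\cite{WVHC} for locally purified states; we derive it in general from an observation of Beigi~\cite{Beigi}. Theorem~\ref{thm:dqc1} adapts the known $\mathsf{DQC1}$-hardness of normalized spectral sums~\cite{CM,JLSWZ} to constant bond dimension.

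\section{An approach via local compression}\label{sxn:main}

\subsection{Algorithm and Main Theorem}

Algorithm~\ref{alg:step} is the step performed at one node. It concerns a density matrix $\brho=\sum_a\bL_a\otimes\bM_a$ on $X\otimes Y$, where $X$ is small and $Y$ may be exponentially large. It uses only the matrices $\bL_a$ and $\brho_X$. Algorithm~\ref{alg:main} applies this step throughout the tree.

\begin{algorithm}[ht]
\caption{Compressing one node.}\label{alg:step}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} at most $D$ matrices $\bL_a$ and a density matrix $\brho_X$ on $X$; integers $s,m\ge1$ and $\Gamma\ge2$.
\STATE Set $\bQ_0=\mat 0$ and $t_0=1$.
\FOR{$k=1,\dots,m$}
\STATE Let $E_k$ be spanned by $s$ leading eigenvectors of $(\bI-\bQ_{k-1})\brho_X(\bI-\bQ_{k-1})$, with $E_k=X$ if $\dim X\le s$.
\STATE Let $\bQ_k$ be the orthogonal projector onto $E_k+\ran(\bQ_{k-1})+\sum_a\ran(\bL_a\bQ_{k-1})$.
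\STATE Set $t_k=\tr((\bI-\bQ_k)\brho_X)$. \textbf{If} $t_k\ge t_{k-1}/\Gamma$, \textbf{then} leave the loop.
\ENDFOR
\STATE For the last value of $k$, set $\bP=\bI-\bQ_k$, $q=t_k$ and $t=t_{k-1}$. Let the columns of $\bU$ be an orthonormal basis of $\ran(\bQ_k)$.
\STATE \textbf{OUTPUT:} the map $\Phi$ and the numbers $g$ and $b$ below, with $g=b=0$ if $q=0$:
\begin{equation}\label{eqn:out}
\Phi(\mat Z)=\begin{pmatrix}\bU^*\mat Z\bU&\mat 0\\ \mat 0&\tr(\bP\mat Z)\end{pmatrix},\qquad
g=q\,\HH\!\left(\frac{\bP\brho_X\bP}{q}\right),\qquad
b=q\ln\frac{3Dt}{q}.
\end{equation}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Estimating the entropy of a density matrix in tree format.}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} $\bR$ in tree format; integers $s,m\ge1$ and $\Gamma\ge2$.
\STATE Compute the weights $w_{v,a}$ of Section~\ref{sxn:format}.
\FOR{each internal node $v$ other than the root, children before parents}
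\STATE Form matrices $\bL_a$ from the current lists of the children of $v$, using eqn.~(\ref{eqn:tree}).
\STATE Run Algorithm~\ref{alg:step} on the $\bL_a$ and $\brho_X=\sum_aw_{v,a}\bL_a$ to get $\Phi_v$, $g_v$ and $b_v$.
\STATE Store the matrices $\Phi_v(\bL_a)$ as the current list of $v$.
\ENDFOR
\STATE Form $\widetilde\bR$ from the current lists of the children of the root, using eqn.~(\ref{eqn:tree}).
\STATE \textbf{OUTPUT:} $\aH=\HH(\widetilde\bR)+\sum_vg_v$ and $\Delta=\sum_vb_v$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\bR$ be a density matrix on $N$ sites of dimension $d$, given in tree format with bond dimension $D$. For all $s$, $m$ and $\Gamma$, the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eqn:interval}
\aH-\Delta\le\HH(\bR)\le\aH .
\end{equation}
For $0<\epsilon\le1$ we have $\Delta\le\epsilon\HH(\bR)$, and hence $|\aH-\HH(\bR)|\le\epsilon\HH(\bR)$, by setting
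\begin{equation}\label{eqn:params}
\Gamma=\left\lceil De^{\sqrt{\epsilon\ln D\ln N}}\right\rceil,\qquad
s=\left\lceil\Gamma(3D\Gamma)^{4/\epsilon}\right\rceil,\qquad
m=3+\left\lceil\log_\Gamma\frac{4N\ln(3D)}{\epsilon}\right\rceil .
\end{equation}
The number of arithmetic operations is then at most
$$N\cdot d^{\OO(1)}\cdot\exp\left(\OO\left(\frac{\ln D}{\epsilon}+\sqrt{\frac{\ln D\ln N}{\epsilon}}\right)\right).$$
\end{theorem}

We make three remarks. First, for every $0<\delta\le1$ the bound is at most $N^{1+\delta}d^{\OO(1)}D^{\OO(1/(\delta\epsilon))}$, so the exponent of $N$ does not depend on $\epsilon$. Second, for fixed $d$, $D$ and $\epsilon$ it equals $(\ln n)^{1+o(1)}$. Third, the algorithm never estimates $p_1$ or $p_n$, and it returns exactly zero on a pure state.

\subsection{Proof of Theorem~\ref{thm:main}}

Throughout the next four lemmas, $\brho=\sum_{a=1}^D\bL_a\otimes\bM_a$ is a density matrix on $X\otimes Y$. The matrices $\bL_a$ and $\bM_a$ are arbitrary. The first lemma bounds the mutual information between $X$ and $Y$.

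\begin{lemma}\label{lem:mi}
$0\le\HH(\brho_X)+\HH(\brho_Y)-\HH(\brho)\le\ln D$.
\end{lemma}
\begin{proof}
After restricting $X$ and $Y$ to the ranges of $\brho_X$ and $\brho_Y$, we may assume that $\bsig=\brho_X\otimes\brho_Y$ is invertible. The quantity in the lemma equals $\DD(\brho\|\bsig)\ge0$. Following~\cite{Beigi}, let $\mat F=(\bI\otimes\brho_Y^{-1/2})\brho(\brho_X^{-1/2}\otimes\bI)$. For any $\bA$ and $\bB$, the Cauchy--Schwarz inequality gives
$$|\tr(\mat F(\bA\otimes\bB))|\le\big\|(\bI\otimes\bB\brho_Y^{-1/2})\brho^{1/2}\big\|_F\,\big\|\brho^{1/2}(\brho_X^{-1/2}\bA\otimes\bI)\big\|_F=\|\bB\|_F\|\bA\|_F .$$
So the bilinear form $(\bA,\bB)\mapsto\tr(\mat F(\bA\otimes\bB))$ has all singular values at most one. Its rank is at most $D$, and therefore $\|\mat F\|_F^2\le D$.

Now work in eigenbases of $\brho_X$ and $\brho_Y$, with eigenvalues $x_i$ and $y_j$. Since $|\rho_{ij,kl}|=|\rho_{kl,ij}|$,
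$$\|\mat F\|_F^2=\sum_{i,j,k,l}\frac{|\rho_{ij,kl}|^2}{2}\left(\frac1{x_ky_j}+\frac1{x_iy_l}\right)\ge\sum_{i,j,k,l}\frac{|\rho_{ij,kl}|^2}{\sqrt{x_iy_jx_ky_l}}=\|\bsig^{-1/4}\brho\,\bsig^{-1/4}\|_F^2 .$$
Lemma~\ref{lem:facts}(d) completes the proof.
\end{proof}

Call a pair $(\bQ,\bV)$ of orthogonal projectors on $X$ \textit{admissible} if $\ran(\bV)$ contains $\ran(\bQ)$ and every $\ran(\bL_a\bQ)$. Each pair $(\bQ_{k-1},\bQ_k)$ in Algorithm~\ref{alg:step} is admissible. For an admissible pair write
$$\bP=\bI-\bV,\qquad q=\tr(\bP\brho_X),\qquad t=\tr((\bI-\bQ)\brho_X).$$
Then $q\le t$ and
\begin{equation}\label{eqn:zero}
\bP\brho\bQ=\sum_a\bP\bL_a\bQ\otimes\bM_a=\mat 0 .
\end{equation}
The next lemma says that $g$ is the entropy removed by $\Phi$, up to the error $b$. A direct use of Lemma~\ref{lem:facts}(c) would put $\ln(1/q)$ in the error. Eqn.~(\ref{eqn:zero}) lets us replace it by $\ln(t/q)$.

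\begin{lemma}\label{lem:step}
Let $(\bQ,\bV)$ be admissible, let the columns of $\bU$ be an orthonormal basis of $\ran(\bV)$, and define $\Phi$, $g$ and $b$ by eqn.~(\ref{eqn:out}). Then $\brho^+=\sum_a\Phi(\bL_a)\otimes\bM_a$ is a density matrix, and
$$g-b\le\HH(\brho)-\HH(\brho^+)\le g .$$
\end{lemma}
\begin{proof}
The matrix $\brho^+$ is the direct sum of $\bU^*\brho\bU$ and $\tr_X(\bP\brho\bP)$, so it is a density matrix. If $q=0$ it has the same non-zero eigenvalues as $\brho$, and we are done. Assume $q>0$, and let
$$\bom=\bP\brho\bP/q,\qquad\brho'=\bV\brho\bV+\bP\brho\bP .$$
By additivity, $\HH(\brho')-\HH(\brho^+)=\HH(q\bom)-\HH(q\bom_Y)=q(\HH(\bom)-\HH(\bom_Y))$. Also $g=q\HH(\bom_X)$. Hence
$$g-\big(\HH(\brho)-\HH(\brho^+)\big)=\underbrace{q\big(\HH(\bom_X)+\HH(\bom_Y)-\HH(\bom)\big)}_{\Delta_1}+\underbrace{\HH(\brho')-\HH(\brho)}_{\Delta_2}.$$
The density matrix $\bom$ is a sum of $D$ tensor products, so $0\le\Delta_1\le q\ln D$ by Lemma~\ref{lem:mi}. By Lemma~\ref{lem:facts}(c), $\Delta_2=\DD(\brho\|\brho')\ge0$. It remains to show $\Delta_2\le q\ln(3t/q)$.

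We split $\brho$ into a Nystr\"om approximation and its residual. Let $\mat E$ be the orthogonal projector onto $\ran(\brho^{1/2}\bQ)\subseteq X\otimes Y$, and set
$$\brho_1=\brho^{1/2}\mat E\brho^{1/2},\qquad\brho_2=\brho^{1/2}(\bI-\mat E)\brho^{1/2}.$$
Both are positive semidefinite and their sum is $\brho$. The range of $\brho_1$ is that of $\brho\bQ$, so $\bP\brho_1=\mat0$ by eqn.~(\ref{eqn:zero}). Consequently $\tr(\bP\brho_2)=q$ and $\brho'=\brho_1+\brho_2'$, where $\brho_2'=\bV\brho_2\bV+\bP\brho_2\bP$. Moreover $\brho_2\bQ=\mat0$, so $\tau=\tr\brho_2=\tr((\bI-\bQ)\brho_2)$ satisfies $q\le\tau\le t$. Apply Lemma~\ref{lem:facts}(b), and then Lemma~\ref{lem:facts}(c) to $\brho_2/\tau$:
$$\Delta_2\le\DD(\brho_1\|\brho_1)+\DD(\brho_2\|\brho_2')\le\tau\,h(q/\tau)\le q\ln\frac{3t}{q}.$$
The last step uses $h(x)\le x\ln(e/x)$.
\end{proof}

To obtain relative error for nearly pure states we need a lower bound on the entropy. Eqn.~(\ref{eqn:zero}) supplies this as well.

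\begin{lemma}\label{lem:lower}
For every admissible pair, $\HH(\brho)\ge\min\{1-t,q\}$.
\end{lemma}
\begin{proof}
Let $\mat C=(\bQ+\bP)\brho(\bQ+\bP)$. By eqn.~(\ref{eqn:zero}) and its adjoint, $\mat C$ is the direct sum of $\bQ\brho\bQ$ and $\bP\brho\bP$, whose traces are $1-t$ and $q$. Thus $\tr\mat C-\|\mat C\|_2\ge\min\{1-t,q\}$.

On the other hand, $\brho$ is a positive semidefinite matrix of rank one plus a positive semidefinite matrix of trace $1-\|\brho\|_2$. Compressing by the projector $\bQ+\bP$ gives $\mat C=\mat C_1+\mat C_2$ with both terms positive semidefinite, $\mat C_1$ of rank at most one, and $\tr\mat C_2\le1-\|\brho\|_2$. Since $\|\mat C\|_2\ge\|\mat C_1\|_2=\tr\mat C_1$, we get $\tr\mat C-\|\mat C\|_2\le1-\|\brho\|_2$. Now use Lemma~\ref{lem:facts}(a).
\end{proof}

\begin{lemma}\label{lem:dichotomy}
With the parameters of eqn.~(\ref{eqn:params}), the output of Algorithm~\ref{alg:step} on the $\bL_a$ and $\brho_X$ satisfies
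$$b\le\frac{\epsilon}{4}\,g+\frac{\epsilon}{4N}\,\HH(\brho).$$
The matrices $\Phi(\bL_a)$ have at most $K=s(D+1)^m$ rows.
\end{lemma}
\begin{proof}
We have $\operatorname{rank}\bQ_k\le s+(D+1)\operatorname{rank}\bQ_{k-1}$, so $\operatorname{rank}\bQ_k\le s((D+1)^k-1)/D\le K-1$. This proves the second claim. For the first we may assume $q>0$. There are two cases.

Suppose that the test in the loop succeeds, so that $q\ge t/\Gamma$. The matrix $\bA=(\bI-\bQ_{k-1})\brho_X(\bI-\bQ_{k-1})$ has trace $t$. The range of $\bP$ is orthogonal to $\ran(\bQ_{k-1})$ and to $s$ leading eigenvectors of $\bA$. Therefore
\begin{equation}\label{eqn:flat}
\|\bP\brho_X\bP\|_2=\|\bP\bA\bP\|_2\le t/s .
\end{equation}
By Lemma~\ref{lem:facts}(a) and the choice of $s$,
$$g\ge q\ln\frac{qs}{t}\ge q\ln\frac s\Gamma\ge\frac4\epsilon\,q\ln(3D\Gamma)\ge\frac4\epsilon\,b .$$

Suppose instead that the test never succeeds, so that $t_k<t_{k-1}/\Gamma$ for $k=1,\dots,m$. Then $t_2\le t_1<1/2$, and Lemma~\ref{lem:lower} for the pair $(\bQ_1,\bQ_2)$ gives $t_2\le\HH(\brho)$. Hence $t=t_{m-1}\le\Gamma^{3-m}\HH(\brho)$. The function $x\mapsto x\ln(3Dt/x)$ is increasing on $(0,t]$, so by the choice of $m$,
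\[b\le t\ln(3D)\le\Gamma^{3-m}\ln(3D)\,\HH(\brho)\le\frac{\epsilon}{4N}\HH(\brho).\qedhere\]
\end{proof}

We can now prove Theorem~\ref{thm:main}. Number the $N-2$ processed nodes in the order of processing, and write $g_j$ and $b_j$ for their outputs. Let $\bR_0=\bR$. Let $\bR_j$ be the matrix defined by eqn.~(\ref{eqn:tree}) after $j$ steps, when each maximal processed subtree is regarded as a single site carrying its current list. Then $\bR_{N-2}=\widetilde\bR$.

Consider step $j$, at node $v$. As in eqn.~(\ref{eqn:cut}), $\bR_{j-1}=\sum_a\bL_a\otimes\bM_a$, where the $\bL_a$ are the matrices formed by the algorithm. Each $\bM_a$ arises from $\bM_{v,a}$ by applying the maps $\Phi_u$ of the processed nodes $u$ that are not below $v$. These maps preserve the trace, so $\tr\bM_a=w_{v,a}$. The matrix $\sum_aw_{v,a}\bL_a$ passed to Algorithm~\ref{alg:step} is therefore the partial trace of $\bR_{j-1}$. Also $\bR_j=\sum_a\Phi_v(\bL_a)\otimes\bM_a$. By induction and Lemma~\ref{lem:step}, every $\bR_j$ is a density matrix and
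\begin{equation}\label{eqn:telescope}
g_j-b_j\le\HH(\bR_{j-1})-\HH(\bR_j)\le g_j .
\end{equation}
Summing over all steps proves eqn.~(\ref{eqn:interval}).

Summing the upper bounds from step $j$ onwards, and using $g_i\ge0$, shows that $\HH(\bR_{j-1})\le\aH$ for every $j$. With the parameters of eqn.~(\ref{eqn:params}), Lemma~\ref{lem:dichotomy} then gives
$$\Delta\le\frac\epsilon4\sum_jg_j+\frac{\epsilon}{4N}\sum_j\HH(\bR_{j-1})\le\frac\epsilon2\aH .$$
Eqn.~(\ref{eqn:interval}) now implies $\aH\le2\HH(\bR)$, and so $\Delta\le\epsilon\HH(\bR)$.

It remains to count operations. Every matrix formed has at most $\max\{d,K\}^2$ rows, and $D,m\le K$, so each node costs $(dK)^{\OO(1)}$. From eqn.~(\ref{eqn:params}),
$$\ln s=\OO\left(\frac{\ln\Gamma}{\epsilon}\right)=\OO\left(\frac{\ln D}{\epsilon}+\sqrt{\frac{\ln D\ln N}{\epsilon}}\right).$$
Since $\ln\Gamma\ge\max\{\ln D,\sqrt{\epsilon\ln D\ln N}\}$,
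$$m\ln(D+1)=\OO\left(\ln D+\ln\frac{4\ln(3D)}{\epsilon}+\sqrt{\frac{\ln D\ln N}{\epsilon}}\right).$$
The middle term is $\OO(\epsilon^{-1}\ln D)$. Adding the two estimates bounds $\ln K$ and finishes the proof.

\subsection{Finite precision}\label{sxn:bits}

Exact eigenvectors are not needed, and the algorithm is polynomial in the bit model too.

\begin{theorem}\label{thm:bits}
In the setting of Theorem~\ref{thm:main}, suppose that the tensors have entries in $\mathbb{Q}(i)$ and total length $\Lambda$ bits. Then $\HH(\bR)$ can be approximated to relative error $\epsilon$ deterministically in $\Lambda^{\OO(1)}D^{\OO(1/\epsilon)}$ bit operations.
\end{theorem}
\begin{proof}
Compute $\mu=1-\tr(\bR^2)$ exactly, by an upward pass over the numbers $\tr(\bL_{v,a}\bL_{v,a'})$. If $\mu=0$, return zero. Otherwise $\HH(\bR)\ge\mu\ge2^{-\Lambda^{\OO(1)}}$ by Lemma~\ref{lem:facts}(a). We keep all lists exactly, over $\mathbb{Q}(i)$, and make two changes to Algorithm~\ref{alg:step}.

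First, let $\bA=(\bI-\bQ_{k-1})\brho_X(\bI-\bQ_{k-1})$, and take $E_k$ to be the range of any matrix $\bA'$ of rank at most $2s$ with $\|\bA-\bA'\|_2\le t_{k-1}/s$. If $t_{k-1}=0$ we use $\bA'=\mat0$. Otherwise the best such matrix has error at most $t_{k-1}/(2s)$, so an approximate eigendecomposition of $\bA/t_{k-1}$ provides spanning vectors for $E_k$ with entries of $\OO(\ln(dK))$ bits. Eqn.~(\ref{eqn:flat}) still holds because $\bP\bA'=\mat0$, and $K$ doubles. The range of $\bQ_k$ is spanned by products of fewer than $k$ matrices $\bL_a$ applied to such short vectors. Thus $\bQ_k$ and $t_k$ are computed exactly in polynomial time, and Lemmas~\ref{lem:step} and~\ref{lem:dichotomy} apply to them.

Second, we round $\Phi$. Choose the basis $\bU$ to be the first columns of a product $[\bU,\bU_\perp]$ of Householder reflections. Rounding the Householder vectors gives an exactly unitary matrix $[\bU',\bU'_\perp]$ over $\mathbb{Q}(i)$ within distance $\zeta$ of such a product. Its length is polynomial in $dK$ and $\ln(1/\zeta)$, regardless of the length of the current lists. We use the map $\mat Z\mapsto(\bU')^*\mat Z\bU'\oplus\tr((\bU'_\perp)^*\mat Z\bU'_\perp)$ in place of $\Phi$. It is completely positive and trace preserving, so each $\bR_j$ is still a density matrix in tree format with the same weights. It differs from the unrounded image of $\bR_{j-1}$ by at most $2\zeta$ in trace norm.

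Each step at most doubles the total dimension, so $\bR_j$ has at most $(2d)^N$ rows. By the Fannes--Audenaert inequality~\cite{Watrous}, eqn.~(\ref{eqn:telescope}) holds up to an additive error $\xi=\zeta N\ln(2d)+h(\zeta)$. We can ensure $N\xi\le\epsilon\mu$ with $\ln(1/\zeta)=\OO(\ln(Nd/(\epsilon\mu)))$. We also evaluate each term of $\aH$ to additive error $\epsilon\mu/N$. Since $\mu\le\HH(\bR)$, the argument after eqn.~(\ref{eqn:telescope}) gives $|\aH-\HH(\bR)|=\OO(\epsilon)\HH(\bR)$, and we rescale $\epsilon$.

Finally, the entries of a list are multilinear in the input tensors and the rounded maps at or below its node. Bit lengths therefore add along the tree and remain polynomial in $\Lambda$ and $K$. To conclude, note that $K\le ND^{\OO(1/\epsilon)}$.
\end{proof}

\subsection{A comparison with earlier approaches}

An \textit{additive} error of $\epsilon N$ is easy to obtain for an MPO. Cut the chain into blocks of $\ell\approx\epsilon^{-1}\ln D$ sites and add up their entropies. By Lemma~\ref{lem:mi}, each cut costs at most $\ln D$. This guarantees relative error only when $\HH(\bR)=\Omega(N)$. Low-rank methods, as in~\cite{KDSGD,CEMT}, address the opposite extreme.

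A simple example lies between the two. Let $p=N^{-1/2}$ and $\bR=\mat C\operatorname{diag}(1-p,p)^{\otimes N}\mat C^*$, where $\mat C$ applies a Hadamard gate to each qubit and then a controlled-$Z$ gate to each pair of neighbors. This is a weakly dephased cluster state, with $D=4$ and $\HH(\bR)=Nh(p)=\Theta(\sqrt N\ln N)$. The ratio $p_1/p_n$, which governs the polynomial methods of~\cite{KDSGD}, is $(\sqrt N-1)^N$. Since $p_1\le e^{-\sqrt N}$, capturing half of the trace takes rank at least $e^{\sqrt N}/2$. Every proper block has entropy at least $\ln2$, so the block method needs $\ell=\Omega(\sqrt N/\ln N)$ and diagonalizes matrices with $2^\ell$ rows. For fixed $\epsilon$, Algorithm~\ref{alg:main} uses $N^{1+o(1)}$ operations.

\section{Approaches for subsystems and other networks}\label{sxn:ext}

Many states can be put in tree format, which gives the following consequences.

\begin{corollary}\label{cor:apps}
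Each quantity below can be approximated deterministically to relative error $\epsilon$. For inputs over $\mathbb{Q}(i)$, the running time is a fixed polynomial in the input length times the stated factor, where $\chi\ge2$.
\begin{enumerate}
\item[(a)] The entropy of the reduced density matrix on an arbitrary set of sites, for $\bR$ in tree format: $D^{\OO(1/\epsilon)}$. In particular, the entanglement entropy of a matrix product state of bond dimension $\chi$ across an arbitrary partition of the sites: $\chi^{\OO(1/\epsilon)}$.
\item[(b)] The entropy of a density matrix given as a tensor network of bond dimension $\chi$ on a connected graph of bounded degree and treewidth $w$, with one site per vertex: $\chi^{\OO(w/\epsilon)}$.
\item[(c)] The entropy of any set of output qubits of a depth-$T$ circuit of nearest-neighbor two-qubit channels on a line, applied to a product state: $2^{\OO(T/\epsilon)}$.
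\item[(d)] The Shannon entropy of $N$ outputs of a hidden Markov chain with $\chi$ states, given by its transition and emission probabilities at each step: $\chi^{\OO(1/\epsilon)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In each case we produce a tree format and apply Theorem~\ref{thm:bits}. For (a), apply $\mat Z\mapsto\tr(\mat Z)\,\mat e_1\mat e_1^*$ to every site outside the set. This changes only the tensor at the parent of that site, and the resulting matrix has the entropy of the reduced state. A matrix product state has a density matrix with $D=\chi^2$.

For (b), Markov and Shi~\cite{MS} find, in time $2^{\OO(w)}N^{\OO(1)}$, a contraction order in which every intermediate set of vertices has $\OO(w)$ outgoing edges. The successive merges form a binary tree, and the values of the outgoing indices label the lists. Hence $D=\chi^{\OO(w)}$.

For (c), a two-qubit channel is a sum of at most $16$ tensor products of one-qubit linear maps. The output is thus an MPO with $D\le16^T$, and (a) applies. For (d), the output distribution is the diagonal of a diagonal MPO whose bond index is the hidden state.
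\end{proof}

For fixed $\epsilon$, part (c) is polynomial for circuits of logarithmic depth, at any noise rate. Part (d) needs no mixing assumption.

\section{Limits on approximation}\label{sxn:hard}

\subsection{Main Theorems}

The class $\mathsf{DQC1}$ consists of the problems solvable in polynomial time by a quantum computer with one clean qubit~\cite{KL}. It is conjectured not to be contained in $\mathsf{BPP}$. The following problem is complete for it~\cite{SJ}: given a circuit $\bU$ on $r$ qubits, estimate $2^{-r}\operatorname{Re}\tr\bU$ to inverse polynomial additive error. In both theorems below, the sites are qubits and $D_0$ is an absolute constant.

\begin{theorem}\label{thm:dqc1}
Suppose that a classical randomized algorithm approximates $\HH(\bR)$ to relative error $\epsilon$, with probability at least $2/3$, for every density matrix given as an MPO of bond dimension $D_0$. If it runs in time polynomial in the input length and $1/\epsilon$, then $\mathsf{DQC1}\subseteq\mathsf{BPP}$.
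\end{theorem}

\begin{theorem}\label{thm:cross}
There is a constant $c>0$ such that approximating $-\tr(\mat S\ln\bR)$ within a factor $2^{N^c}$ is $\mathsf{PSPACE}$-hard. This holds even if $\mat S$ is a computational basis state and $\bR$ is a positive definite density matrix given as an MPO of bond dimension $D_0$.
\end{theorem}

The hard instances of Theorem~\ref{thm:cross} have doubly exponentially small eigenvalues. So in this format spectral assumptions can be dropped for the entropy, but not for the cross entropy unless $\mathsf{P}=\mathsf{PSPACE}$.

\subsection{A clock construction}

Both proofs use a cyclic form of Feynman's clock~\cite{Feynman}. Fix a finite universal set of gates over $\mathbb{Q}(i)$, each on at most three qubits, that contains the identity, NOT, SWAP and Toffoli gates. On $r\ge3$ qubits, let $\mathcal G$ consist of these gates acting on the first qubits, together with the cyclic shift of all $r$ qubits. The shift and SWAP generate all permutations of the qubits. Hence, with polynomial overhead, any circuit over the gate set can be written as $\bU=\mat G_L\cdots\mat G_1$ with $\mat G_j\in\mathcal G$ and $L\ge2$. Each member of $\mathcal G$ is an MPO of constant bond dimension; for the shift, the bond carries two bits.

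Add $L$ clock qubits, so that $N=L+r$. For $j$ modulo $L$, let $\mat z_j$ be the basis state of the clock with a single one, in position $j$. Define
$$\bW=\sum_{j=1}^L\mat z_j\mat z_{j-1}^*\otimes\mat G_j,\qquad\bm\Pi=\sum_{j=1}^L\mat z_j\mat z_j^*\otimes\bI .$$
Then $\bW$ is unitary on $\ran(\bm\Pi)$ and zero on its orthogonal complement. Group the terms of $\bW$ by the value of $\mat G_j$. In each of these constantly many groups, the clock factor is a zero-one matrix whose non-zero entries are recognized by a left-to-right automaton with constantly many states and position-dependent transitions. Thus $\bW$, and likewise $\bm\Pi$, is an explicit MPO of constant bond dimension. A constant number of sums, products and adjoints preserves this property.

\subsection{Proof of Theorem~\ref{thm:dqc1}}

Let $\tau_k=2^{-r}\operatorname{Re}\tr(\bU^k)$. We want $\tau_1$ to inverse polynomial error $\eta\le1$. By bisection choose a rational $0<x<1$ with $\eta/8\le x^L\le\eta/4$. Set
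$$\bR=(\bm\Pi-x\bW)^*(\bm\Pi-x\bW)/Z,\qquad Z=L2^r(1+x^2).$$
This is a density matrix because $\tr\bW=0$. Its non-zero eigenvalues are $|1-xe^{i\theta}|^2/Z$, where $e^{i\theta}$ runs over the non-zero eigenvalues of $\bW$. Multiplying the series $\ln|1-xe^{i\theta}|^2=-2\sum_{w\ge1}x^w\cos(w\theta)/w$ by $|1-xe^{i\theta}|^2$ gives
$$|1-xe^{i\theta}|^2\ln|1-xe^{i\theta}|^2=2x^2+2\sum_{w\ge1}\alpha_w\cos(w\theta),\qquad
\alpha_w=x^w\left(\frac{1-x^2}{w(w+1)}+\frac{2}{w^3-w}\right)\ \ (w\ge2).$$
Now $\tr(\bW^w)=0$ unless $L$ divides $w$, and $\tr(\bW^{kL})=L\tr(\bU^k)$. Therefore
$$\HH(\bR)=\ln Z-\frac{2}{1+x^2}\Big(x^2+\sum_{k\ge1}\alpha_{kL}\tau_k\Big).$$
We have $|\tau_k|\le1$ and $0<\alpha_{kL}\le x^{(k-1)L}\alpha_L$. So the terms with $k\ge2$ sum to at most $\eta\alpha_L/3$ in absolute value. Also $\alpha_L\ge\eta/(4L^3)$. An estimate of $\HH(\bR)$ with additive error $\eta^2/(8L^3)$ thus determines $\tau_1$ to within $\eta/3+\eta/2$. Since $\HH(\bR)\le N$, relative error $\epsilon=\eta^2/(8L^3N)$ suffices. This proves the theorem.

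\subsection{Proof of Theorem~\ref{thm:cross}}

We first show that the cross entropy measures the length of an orbit. Let $\bU$ be a classical reversible circuit, and let $\mat y$ be a basis state whose orbit under $\bU$ has length $\ell$. The basis states $\mat u_j=\bW^j(\mat z_0\otimes\mat y)$ form a cycle of length $T=L\ell$. Define
$$\mat S=\mat u_0\mat u_0^*,\qquad\mat J=(\bI-\mat S)\bW,\qquad\bB=\bI-2\mat J^*,\qquad\bR=\bB^*\bB/Z,$$
where $Z=\|\bB\|_F^2=n+4\|\mat J\|_F^2\in[n,5n]$ and $n=2^N$. The matrix $\mat J$ is a partial permutation in which the cycle has been cut into a path. Its eigenvalues have modulus zero or one, so $\bB$ is invertible and $\bR$ is positive definite. With $\mat C=(\bB^*\bB)^{-1}$,
$$-\tr(\mat S\ln\bR)=\ln Z+\mat u_0^*(\ln\mat C)\mat u_0 .$$

The span of the $\mat u_j$ is invariant under $\mat J$ and $\mat J^*$. On it, $\bB^{-1}=\sum_{j<T}(2\mat J^*)^j$ has norm at most $2^T$, so $\mat u_0^*(\ln\mat C)\mat u_0\le T\ln4$. For a lower bound, let $\mat v=\sum_{j=0}^{T-1}2^{-j}\mat u_j$. Then $1\le\|\mat v\|^2\le4/3$ and $\bB\mat v=2^{1-T}\mat u_{T-1}$, so $\mat C\succeq4^{T-1}\mat v\mat v^*$. Also $\mat C\succeq\bI/9$, and averaging gives $\mat C\succeq(\bI+4^T\mat v\mat v^*)/18$. Since the logarithm is operator monotone,
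$$\mat u_0^*(\ln\mat C)\mat u_0\ge\tfrac34T\ln4-\ln18\ge T-3 .$$
As $N\ge5$, we conclude that
\begin{equation}\label{eqn:orbit}
L\ell\le-\tr(\mat S\ln\bR)\le2L\ell+N+2 .
\end{equation}

Now fix a deterministic polynomial-space machine for a $\mathsf{PSPACE}$-complete language, with a step counter so that it halts from every configuration. Its configurations form a forest of bounded degree, whose roots are the halting configurations. As in~\cite{LMT}, one step of the Euler tour of these trees permutes the directed edges. Encode the edges by strings of $p$ bits, with $p$ polynomial in the input length and at least that length, and fix all other strings. The tour through the initial configuration has length $\ell_0\le2^p$. Let $f\le\ell_0$ be the number of its steps that leave an accepting configuration. Then $f>0$ exactly when the machine accepts.

Append a counter modulo $2^{2p}$ that is incremented at these steps. The resulting permutation and its inverse are computable in polynomial time. It is therefore implemented by a polynomial-size reversible circuit $\bU$ whose ancillas start and end at zero~\cite{Bennett}. The orbit of the initial state has length $\ell=\ell_02^{2p}/\gcd(f,2^{2p})$. This is at most $2^p$ if the machine rejects and at least $2^{2p}$ if it accepts. By eqn.~(\ref{eqn:orbit}), the two cases are separated by a factor of at least $2^p/(4N)$. Since $N=p^{\OO(1)}$, this exceeds $2^{2N^c}$ for a small constant $c>0$ and all large $p$. The theorem follows.

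\section{Conclusions and open problems}

The von Neumann entropy of every density matrix in matrix product or tree format can be approximated to any fixed relative error in deterministic polynomial time. For these inputs, none of the spectral assumptions of~\cite{KDSGD} is necessary. Under the complexity assumptions of Section~\ref{sxn:hard}, the scheme cannot be made fully polynomial and does not extend to the cross entropy of arbitrary pairs.

Several questions remain. Theorem~\ref{thm:dqc1} does not show that the exponent $\OO(1/\epsilon)$ of $D$ is optimal, and we do not know whether the factor $N^{o(1)}$ can be removed. Our analysis uses the chain rule and does not cover R\'enyi entropies of non-integer order. Finally, the parameters of eqn.~(\ref{eqn:params}) are far too large for practice. Eqn.~(\ref{eqn:interval}) holds for all parameters, and it would be useful to learn how narrow the interval is on physical states when the kept subspaces have dimension in the hundreds.

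\end{document}
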